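# Randomly Initialized Wirtinger Flow Solves Sub-Gaussian Phase Retrieval Despite Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $x\in\mathbb R^n$ or $\mathbb C^n$ from $m$ noiseless intensity measurements. The sensing matrix has i.i.d. centered sub-Gaussian entries $a$, with $\mathbb Ea^2=0$ in the complex case. The least-squares loss can then have spurious local minima, and earlier guarantees for Wirtinger flow rely on a specially designed spectral initialization. We prove that none is needed. For a fixed signal, plain gradient descent with a small constant step and a Gaussian start reaches relative error $\epsilon$ in $O(\log n+\log(1/\epsilon))$ iterations with high probability, once $m\gtrsim n\log^6m$. With a smooth truncation, the optimal order $m\gtrsim n$ suffices. If $|a|$ is not constant, every signal is covered. If $|a|$ is constant, as for Bernoulli measurements, we require the normalized signal to be bounded away from the 2-sparse vectors, which are in general not identifiable.

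**Keywords.** Phase retrieval; Random initialization; Spurious local minima; Sub-Gaussian measurements; Wirtinger flow.

## 1. Introduction

### 1.1. Problem setting

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Phase retrieval asks for $x\in\mathbb F^n$, up to a unimodular factor, given
$$y_j=|a_j^*x|^2,\qquad j=1,\dots,m,$$
where the $a_j^*$ are the rows of a known matrix $A$. The most direct approach is gradient descent, also called Wirtinger flow (WF), on
$$f(z)=\frac1{4m}\sum_{j=1}^m\big(|a_j^*z|^2-y_j\big)^2 .\tag{1.1}$$

**Definition 1.1.** (Sub-Gaussian measurements) The entries of $a_1,\dots,a_m$ are independent copies of an $\mathbb F$-valued variable $a$ with
$$\mathbb Ea=0,\qquad \mathbb E|a|^2=1,\qquad \|a\|_{\psi_2}:=\sup_{p\ge1}p^{-1/2}(\mathbb E|a|^p)^{1/p}\le K,$$
where $K\ge1$. If $\mathbb F=\mathbb C$, we also assume $\mathbb Ea^2=0$. We put $\tau=\mathbb E|a|^4\in[1,16K^4]$.

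**Definition 1.2.** (Admissible signals) Let $0<\rho\le1$ and $n\ge2$. Let $x_{(1)},x_{(2)}$ be the two largest moduli of the entries of $x\neq0$. We call $x$ *$\rho$-admissible* if
$$(\tau-1)+\Big(1-\frac{x_{(1)}^2+x_{(2)}^2}{\|x\|^2}\Big)\ge\rho .\tag{1.2}$$

**Remark 1.1.** If $\tau>1$, every nonzero signal is admissible with $\rho=\min\{\tau-1,1\}$. If $\tau=1$, some restriction is necessary. In that case $|a|=1$, so $(x_1,x_2,0,\dots,0)$ and $(\bar x_2,\bar x_1,0,\dots,0)$ produce the same data.

### 1.2. Notations

Put $d=1$ if $\mathbb F=\mathbb R$ and $d=2$ if $\mathbb F=\mathbb C$. Gradients and derivatives refer to the real inner product $\operatorname{Re}u^*w$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and $|z|^2$ for the vector $(|z_i|^2)_i$. Also $t_\pm=\max\{\pm t,0\}$ and $\operatorname{dist}(z,x)=\min_{|\omega|=1}\|z-\omega x\|$.

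Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are positive, depend only on $K$ and $\rho$, and may change from line to line. We fix
$$\bar\kappa=32K^4,\qquad B=2\sqrt{4+\bar\kappa},\qquad \mathcal B=\{z:\|z\|\le B\}.$$

### 1.3. Our contributions

For non-Gaussian measurements, the expected spectral matrix contains a diagonal term that depends on $\tau$ and $x$. Its leading eigenvector need not be close to $x$. Gao, Liu and Wang [7] and Li and Xia [12] remove this term by a correction that uses $\tau$. The same term can create spurious local minima of $f$ (Section 4). We show that gradient descent from a random point nevertheless finds the signal. For every law in Definition 1.1 and every admissible signal:

(i) plain WF converges geometrically after $O(\log n)$ steps, if $m\gtrsim n\log^6m$;

(ii) smoothly truncated WF does the same with $m\gtrsim n$, and one draw of $A$ serves all admissible signals.

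Neither algorithm uses $\tau$ in its update. Since the landscape is not benign, the proof must show that the trajectory selects the correct basin. It has three parts.

First, the iteration is an odd function of its Gaussian starting point. Concentration of measure then keeps the iterates spread out until they leave the saddle region. They leave along the leading eigenvector of the *uncorrected* expected spectral matrix.

Second, this eigenvector may be far from $x$, but its entries have the same phases and the same ordering as those of $x$. The expected gradient flow preserves this structure, and $x$ is the only critical point that has it and is correlated with $x$.

Third, a chaining argument shows that a truncation at polylogarithmic level is never active. This gives the result for plain WF.

### 1.4. Related works

WF and its truncated version were analyzed for Gaussian measurements and spectral initialization in [3, 4]. The closest work to ours is that of Chen, Chi, Fan and Ma [5]. They prove fast convergence of plain WF from a random start for real Gaussian measurements with $m\gtrsim n\log^{13}m$, and leave other ensembles open. Kovačević et al. [9] obtain $m\gtrsim n$ for a truncated Gaussian model and a small initialization. Benign landscapes for Gaussian measurements are established in [2, 16].

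For sub-Gaussian measurements, [7, 12, 15] prove convergence from tailored spectral initializations. Among them, Li and Xia [12] reach $m\gtrsim n$ for real signals and $\tau>1$ by truncated Riemannian gradient descent. Krahmer and Liu [10] and Krahmer and Stöger [11] analyze PhaseLift, and cover $\tau=1$ when $\|x\|_\infty/\|x\|$ is below a fixed constant. McRae [14] obtains a benign landscape under similar assumptions by increasing the rank of the variable. We know of no earlier guarantee for randomly initialized descent on (1.1) in a regime with spurious local minima.

Several of our tools are borrowed. Invariant cones and LaSalle's argument are classical. Comparing two trajectories that differ along an unstable direction follows Jin et al. [8]. Leave-one-out sequences for WF come from [5, 13].

## 2. Wirtinger flow from a random start

Fix a smooth nonincreasing function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

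**Algorithm 1.**

1. **Input:** $A$, $y$, a step size $\eta>0$, and a level $R\in(0,\infty]$.
2. **Initial:** Set $\bar y=\frac1m\sum_jy_j$ and $z_0=\sqrt{\bar y}\,\zeta$. Here $\zeta$ is independent of $A$, and $\sqrt n\,\zeta$ is a standard Gaussian vector in $\mathbb F^n$, so that $\mathbb E\|\zeta\|^2=1$.
3. **Loop:** for $t=0,1,\dots$,
$$z_{t+1}=z_t-\frac{\eta}{m\bar y}\sum_{j=1}^m\chi\Big(\frac{|a_j^*z_t|^2}{R\bar y}\Big)\chi\Big(\frac{y_j}{R\bar y}\Big)\big(|a_j^*z_t|^2-y_j\big)a_ja_j^*z_t .$$

For $R=\infty$ this is plain WF, $z_{t+1}=z_t-(\eta/\bar y)\nabla f(z_t)$. The algorithm commutes with scaling, so all proofs assume $\|x\|=1$.

## 3. Main results

We begin with a convergence theorem for a general vector field. For a unit vector $x$, define
$$\kappa=d(\tau-1)-2\in[-2,\bar\kappa],\qquad \gamma(N)=(2+d)N-d,\qquad M=2xx^*+\kappa\operatorname{Diag}(|x|^2),$$
$$V(z)=Mz-\kappa|z|^2\circ z,\qquad g(z)=\gamma(\|z\|^2)z-V(z).$$
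Lemma 5.1 shows that $g=d\,\mathbb E\nabla f$.

**Condition 1: Lipschitz Gradient Approximation, LGA($\varepsilon$).** A map $h:\mathbb F^n\to\mathbb F^n$ satisfies LGA($\varepsilon$) if $h(x)=0$, $h(\omega z)=\omega h(z)$ for all $|\omega|=1$, and $g-h$ is $\varepsilon$-Lipschitz on $\mathcal B$.

**Theorem 3.1.** (General convergence result) *There are $\varepsilon_0,\eta_0,c,C>0$, depending only on $K$ and $\rho$, with the following property. Let $x$ be a $\rho$-admissible unit vector, and let $h$ satisfy LGA($\varepsilon$) with $\varepsilon\le\varepsilon_0$. Let $0<\eta\le\eta_0$ and $\varrho\in[3/4,5/4]$, and set*
$$z_0=\sqrt\varrho\,\zeta,\qquad z_{t+1}=z_t-\eta h(z_t).$$
*With probability at least $1-C\eta^{-1}n^{-c}$, all iterates lie in $\mathcal B$, and*

(a) *$\operatorname{dist}(z_t,x)\le(1-c\eta)^{t-T}$ for all $t\ge T:=\lceil C\eta^{-1}\log n\rceil$;*

(b) *$\sum_{t\ge0}\eta\,\gamma(\|z_t\|^2)_-\le C(1+\varepsilon\log n)$.*

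Part (b) is needed only for plain WF. For $L>0$ and $t,u\in\mathbb F$, put
$$\varphi_L(t,u)=\chi(|t|^2/L)\,\chi(|u|^2/L)\,(|t|^2-|u|^2)\,t,\qquad h_L(z)=\frac dm\sum_j\varphi_L(a_j^*z,a_j^*x)\,a_j .$$
Algorithm 1 reads $z_{t+1}=z_t-\eta'h_{R\bar y}(z_t)$ with $\eta'=\eta/(d\bar y)$.

**Lemma 3.1.** *Let $A$ be as in Definition 1.1. Suppose $0<\varepsilon\le1/4$, $L\ge C/\varepsilon$ and $m\ge Cn(L/\varepsilon)\log(L/\varepsilon)$. With probability at least $1-Ce^{-n}$, we have $\|A^*A/m-I\|\le\varepsilon$, and $h_{L'}$ satisfies LGA($\varepsilon$) for all unit vectors $x$ and all $L'\in[L/2,2L]$.*

In the next two theorems, $A$ is as in Definition 1.1, and $\eta_1,R_0>0$ depend only on $K$ and $\rho$.

**Theorem 3.2.** (Plain Wirtinger flow) *For each $0<\eta\le\eta_1$ there are $C,c>0$, depending only on $K,\rho,\eta$, such that the following holds. Fix a $\rho$-admissible $x$, and let $m\ge Cn\log^6m$ with $m\ge2$. With probability at least $1-Cn^{-c}$, Algorithm 1 with $R=\infty$ satisfies*
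$$\operatorname{dist}(z_t,x)\le(1-c)^{t-T}\|x\|\qquad\text{for all }t\ge T:=\lceil C\log n\rceil.\tag{3.1}$$

**Theorem 3.3.** (Optimal sample complexity) *For each $0<\eta\le\eta_1$ and $R_0\le R<\infty$ there are $C,c>0$, depending only on $K,\rho,\eta,R$, such that the following holds. If $m\ge Cn$, then with probability at least $1-Ce^{-n}$ the matrix $A$ has this property: for every $\rho$-admissible $x$, Algorithm 1 satisfies (3.1) with probability at least $1-Cn^{-c}$ over $\zeta$.*

**Remark 3.1.** One step of the proof uses compactness, so the constants are not explicit. We do not claim that the exponent $6$ is optimal.

## 4. An example with spurious local minima

The ternary law used in the experiments of [12] already produces many traps.

**Proposition 4.1.** *Let $\mathbb F=\mathbb R$, let $a$ be uniform on $\{0,\pm\sqrt{3/2}\}$, and let $x=e_1$. If $m\ge Cn$, then with probability at least $1-Ce^{-n}$ the loss $f$ has at least $2(n-1)$ strict local minimizers that are not global.*

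*Proof.* Here $\tau=3/2$, $\kappa=-3/2$ and $M=\frac12e_1e_1^\top$. Let $z^\flat=\pm\sqrt{2/3}\,e_i$ with $i\ge2$. Then $g(z^\flat)=0$. By (5.1) below, $Dg(z^\flat)$ is diagonal, with entry $1/2$ at position $1$, entry $2$ at position $i$, and entry $1$ elsewhere. Hence $Dg\succeq\frac25I$ on the ball of some absolute radius $r\le1/100$ about $z^\flat$.

Apply Lemma 3.1 with $\varepsilon=r/10$ and a constant $L\ge2$. Since $y_j\le L$ and $\chi'\le0$, we have $\partial_t\varphi_L(t,a_j^\top x)\le3t^2-y_j$ for all $t$. Therefore $\nabla^2f\succeq Dh_L\succeq\frac14I$ on the ball. No truncation is active at $z^\flat$, so $\|\nabla f(z^\flat)\|=\|h_L(z^\flat)\|\le\varepsilon<r/8$.

Thus $f$ has a strict minimizer $z$ in the interior of the ball. Finally $\|Az\|^2/m<3/4<\|Ax\|^2/m$, so $f(z)>0$. ∎

Theorem 3.2 applies to this example, and says that a random start avoids all these minimizers with high probability.

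## 5. Proofs

### 5.1. The expected gradient

**Lemma 5.1.** *For a unit vector $x$, we have $d\,\mathbb E\nabla f(z)=g(z)$.*

*Proof.* For Hermitian $H$, independence and the moment assumptions give
$$d\,\mathbb E\big[(a_1^*Ha_1)a_1a_1^*\big]=2H+d(\operatorname{tr}H)I+\kappa\operatorname{Diag}(H).$$
Take $H=zz^*-xx^*$ and multiply by $z$. ∎

Permutations and diagonal unitary matrices preserve the form of $g$ and the law of $\zeta$. In proving Theorem 3.1 we may therefore assume
$$x_1\ge x_2\ge\dots\ge x_n\ge0 .$$
Put $k=\kappa_-$ and $N_*=d/(2+d)$, the zero of $\gamma$. Condition (1.2) gives $2-kx_1^2\ge\rho/2$.

With $N=\|z\|^2$, the derivative of $g$ is
$$Dg(z)q=\gamma(N)q+2(2+d)\operatorname{Re}(z^*q)z-Mq+\kappa\big(|z|^2\circ q+2\operatorname{Re}(\bar z\circ q)\circ z\big).\tag{5.1}$$
It is bounded and Lipschitz on $\mathcal B$, with constants independent of $n$. Moreover,
$$\operatorname{Re}z^*g(z)\ge N(dN-d-2-\bar\kappa)\ge N\qquad\text{if }\|z\|\ge B/2.\tag{5.2}$$

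Write $E=g-h$ and $\Phi(z)=z-\eta h(z)$. The map $E$ is odd, so $\|E(z)\|\le\varepsilon\|z\|$ on $\mathcal B$. By (5.2), the ball $\mathcal B$ is invariant under the flow $\dot z=-g(z)$, and under $\Phi$ when $\varepsilon$ and $\eta$ are small.

**Lemma 5.2.** *Let $\lambda$ be the largest eigenvalue of $M$, and put $\lambda'=\kappa_+x_1^2$. There is $\mu=\mu(K,\rho)>0$ such that:*

(a) *$\lambda-\lambda'\ge\mu$, and all other eigenvalues of $M$ are at most $\lambda'$;*

(b) *the unit leading eigenvector $v$ can be chosen so that $v_1\ge\dots\ge v_n\ge0$, $x^\top v\ge\mu/2$ and $v_1\le2x_1/\mu$;*

(c) *$I+M\succeq(\rho/4)I$.*

*Proof.* (a) The bound on the other eigenvalues follows from interlacing. If $\kappa\ge0$, testing $M$ on $x$ and $e_1$ gives
$$\lambda-\lambda'\ge\max\{2-\kappa x_1^2,\,2x_1^2\}\ge4/(2+\kappa).$$
If $\kappa<0$, testing on $x$ gives $\lambda\ge2-kx_1^2\ge\rho/2$.

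(b) We have $v_i=2(x^\top v)x_i/(\lambda-\kappa x_i^2)$, and each denominator is at least $\mu$. This gives everything except the ordering when $\kappa<0$. In that case $v_i-v_j$ has the sign of $(x_i-x_j)(\lambda-kx_ix_j)$. Testing $M$ on $e_1+e_2$ gives $\lambda\ge2x_1x_2\ge kx_ix_j$ for $i\ne j$.

(c) The case $\kappa\ge0$ is clear. Put $\nu=(1-x_1^2-x_2^2)/2$. We claim that $I+M\succeq\nu I$ when $\kappa=-2$. For $\kappa\in[-2,0]$, linear interpolation in $\kappa$ then gives the lower bound $\frac k2\nu+1-\frac k2\ge\rho/4$.

For $\nu=0$ the claim holds because $I+M=\mathbb E(a_1^\top x)^2a_1a_1^\top$ for Bernoulli entries. Let $\nu>0$, $b=1-\nu$ and $\beta_i=2x_i^2$. Then $\beta_i\le\beta_2<b$ for $i\ge2$. For real $q$, we must show
$$Yq_1^2\le S:=2(x^\top q)^2+\sum_{i\ge2}(b-\beta_i)q_i^2,\qquad Y:=\beta_1-b.$$
We may assume $Y>0$. Applying Cauchy–Schwarz to $x_1q_1=x^\top q-\sum_{i\ge2}x_iq_i$ gives
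$$\beta_1q_1^2\le S\Big(1+\frac{2-\beta_1}{b-\beta_2}\Big).$$
So it suffices that $Y(2-\beta_1)\le b(b-\beta_2)$. Since $2-\beta_1=b+2\nu-Y$ and $b-\beta_2=Y+2\nu$, this reads $Y(2\nu-Y)\le2b\nu$. It holds because $Y(2\nu-Y)\le\nu^2$ and $\nu\le b$. ∎

**Lemma 5.3.** *There is $r_0\in(0,1/10]$, depending only on $K$ and $\rho$, such that for small $\varepsilon$ and $\eta$,*
$$\operatorname{dist}(z,x)\le r_0\ \Longrightarrow\ \operatorname{dist}(\Phi(z),x)\le(1-\rho\eta/4)\operatorname{dist}(z,x).$$

*Proof.* After multiplying by a phase, $q=z-x$ has norm $\operatorname{dist}(z,x)$ and $x^\top q$ is real. By (5.1) and Lemma 5.2(c),
$$\operatorname{Re}q^*Dg(x)q\ge2\|\operatorname{Im}q\|^2+2(\operatorname{Re}q)^\top(I+M)\operatorname{Re}q\ge\tfrac\rho2\|q\|^2 .$$
Since $g(x)=E(x)=0$, we have $\Phi(z)-x=q-\eta Dg(x)q+O(\eta(\varepsilon+\|q\|)\|q\|)$. The claim follows. ∎

### 5.2. The expected flow on an ordered cone

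If $\dot z=-g(z)$, then $(p,N,s)=(z,\|z\|^2,x^*z)$ solves the following system, where $\gamma=\gamma(N)$:
$$\begin{aligned}\dot p_i&=-\gamma p_i+2sx_i+\kappa(x_i^2-|p_i|^2)p_i,\\ \dot N&=-2\gamma N+4|s|^2+2\kappa\textstyle\sum_i(x_i^2-|p_i|^2)|p_i|^2,\\ \dot s&=(2-\gamma)s+\kappa\textstyle\sum_ix_i(x_i^2-|p_i|^2)p_i .\end{aligned}\tag{5.3}$$
We regard (5.3) as an equation on $\ell^4\times\mathbb R\times\mathbb F$ with parameters $(\kappa,x)\in\mathbb R\times\ell^4$. Its right side is jointly Lipschitz on bounded sets. This lets us treat all dimensions at once.

A *configuration* is a real tuple $(\kappa,x,p,N,s)$ with these properties:

- $\kappa\in[-2,\bar\kappa]$, $N\le B^2$, and $x,p$ are nonnegative nonincreasing sequences;
- $(\kappa+2)/d+1-x_1^2-x_2^2\ge\rho$;
- the matrix $\begin{pmatrix}1-\sum x_i^2&s-\sum x_ip_i\\ s-\sum x_ip_i&N-\sum p_i^2\end{pmatrix}$ is positive semidefinite, with nonnegative off-diagonal entry.

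The last property is equivalent to the same property for all finite partial sums. So it is closed under coordinatewise limits. Since $x_i,p_i\le B/\sqrt i$, such limits are also $\ell^4$ limits. Hence the set $\mathcal K$ of configurations is compact.

Choose $x^\circ,p^\circ\in\mathbb R^2$ whose Gram matrix is the matrix above. They represent mass spread over many tiny coordinates. In $\ell^2\oplus\mathbb R^2$, the vectors $\hat x=(x,x^\circ)$ and $\hat p=(p,p^\circ)$ satisfy $\|\hat x\|=1$, $\|\hat p\|^2=N$ and $\langle\hat x,\hat p\rangle=s$. Define
$$F(\hat p)=\tfrac14\Big((2+d)N^2-2dN-4s^2+\kappa\sum_i(p_i^2-x_i^2)^2\Big).$$
The flow $\dot{\hat p}=-\nabla F(\hat p)$ induces (5.3), together with $\dot p^\circ=-\gamma p^\circ+2sx^\circ$. Expanding the square shows that $\|\nabla F\|^2$ is a continuous function on $\mathcal K$.

**Lemma 5.4.** *A configuration with $s>0$ and $\nabla F=0$ has $N=s=1$.*

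*Proof.* The equation $\nabla F=0$ shows that $x_i=0$ whenever $p_i=0$, and that $x^\circ=(\gamma/2s)p^\circ$. Let $J$ consist of the indices with $p_i>0$, together with an extra index $\infty$ if $p^\circ\ne0$. Put
$$\pi_i=p_i^2,\quad u_i=x_i/p_i,\qquad \pi_\infty=\|p^\circ\|^2,\quad u_\infty=\gamma/(2s),\quad p_\infty=x_\infty=0,$$
and $\Delta_i=p_i^2-x_i^2$. All $u_i$ are nonnegative. With sums over $J$,
$$N=\sum\pi_i,\qquad s=\sum\pi_iu_i,\qquad 1=\sum\pi_iu_i^2,\qquad \gamma=2su_i-\kappa\Delta_i\quad(i\in J).\tag{5.4}$$
We show that all $u_i$ equal $1$.

Let $b=2s-\gamma$ and $D_i=2s+\kappa p_i(p_i+x_i)$. Then (5.4) gives
$$b=(1-u_i)D_i\quad(i\in J),\qquad b=-\sum\pi_i(1-u_i)(2+d+du_i).$$
If all $D_i>0$, every $1-u_i$ has the sign of $b$. The second identity then forces $b=0$, and we are done.

Otherwise $\kappa=-k<0$, the $D_i$ are nondecreasing in $i$, and $D_1\le0$. In particular $1\in J$. Put $\theta=N-1$, and $s_i=s-p_1x_1-p_ix_i\ge0$ for $i\in J\setminus\{1\}$. The last equation in (5.4) at index $1$, and its difference with the one at index $i$, can be written as
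$$d\theta=-(2-k)\Delta_1+2\sum_{i\ne1}\pi_i(u_1u_i-1),\tag{5.5}$$
$$2(u_1u_i-1)(p_1^2-p_i^2)=2s_i(u_1-u_i)+(2-k)(\Delta_i-\Delta_1).\tag{5.6}$$
If $k=2$, then $x_1^2+x_2^2<1$. In that case $J\neq\{1\}$ and every $s_i$ is positive.

*Case $u_1=1$.* Equation (5.6) becomes
$$(1-u_i)\big[2(p_1^2-p_i^2)+2s_i+(2-k)p_i^2(1+u_i)\big]=0.$$
The bracket is positive, so $u_i=1$ for all $i$.

*Case $u_1>1$.* We claim $u_1u_i>1$ for all $i\ne1$. This is clear if $u_i\ge1$. If $u_i<1$, the right side of (5.6) is positive, and the claim follows from $p_1\ge p_i$. Now (5.5) gives $N>1$. Hence $s\le\sqrt N<N$ and $\gamma=2N+d\theta>2s$. This contradicts $b=(1-u_1)D_1\ge0$.

*Case $u_1<1$.* The same argument with reversed signs gives $u_1u_i<1$ for all $i\ne1$, and then $\theta<0$. Here $b\le0$. The set $I=\{i\in J:D_i\le0\}$ is a finite initial segment.

Off $I$ we have $u_i\ge1$. On $I$ we have $u_i<1$. This is immediate if $b<0$. If $b=0$, then $D_i=D_1=0$ on $I$, which forces $(p_i,x_i)=(p_1,x_1)$.

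Let $\beta=\min_{i\in I}p_ix_i\le s$. Then $p_ix_i\ge\beta$ on $I$, and $p_ix_i\le\beta$ off $I$. Multiply the last equation of (5.4) by $\pi_iu_i$ and sum:
$$(2+d)\theta s=k\sum p_ix_i\,\pi_i(1-u_i^2)\ge k\beta\sum\pi_i(1-u_i^2)=k\beta\theta .$$
Since $(2+d)s>k\beta$, we get $\theta\ge0$, a contradiction. ∎

**Lemma 5.5.** *Given $s_0,C_0>0$, there is $T_0$ with the following property. The solution of (5.3) from any configuration with $s\ge s_0$ and $p_1\le C_0x_1$ satisfies $N-2s+1<r_0^2/16$ at some time in $[0,T_0]$.*

*Proof.* We first show that the solution stays in $\mathcal K$ with $s>0$. The bound $N\le B^2$ persists as in (5.2). While $s>0$, the quantities $p_i$ and $\langle x^\circ,p^\circ\rangle$ solve linear equations with nonnegative source terms, so they stay nonnegative. Then $0\le\sum x_ip_i\le s$, and
$$\dot s\ge\big(2-kx_1^2-\gamma-\kappa_+\|p\|_\infty^2\big)s.\tag{5.7}$$
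Thus $s$ never vanishes. For $i<j$,
$$\frac{\mathrm d}{\mathrm dt}(p_i-p_j)=\alpha_{ij}(t)(p_i-p_j)+(x_i-x_j)\big(2s+\kappa(x_i+x_j)\min\{p_i,p_j\}\big),$$
where $\alpha_{ij}$ is bounded. The last term is nonnegative, because $\kappa\ge-2$ and $(x_i+x_j)\min\{p_i,p_j\}\le s$. So the ordering persists.

Along the flow, $\|\nabla F\|^2$ is integrable and Lipschitz in time. Hence it tends to $0$.

Suppose that $s\to0$. If $x_1>0$, then $p_1\le s/x_1\to0$. If $x_1=0$, then $p$ is identically zero. In both cases $\langle\hat p,\nabla F\rangle\to0$ gives $\gamma N\to0$, and so $\gamma_+\to0$. By (5.7), eventually $\dot s\ge\rho s/4$, a contradiction.

Hence the solution has a limit point in $\mathcal K$ with $s>0$ and $\nabla F=0$. By Lemma 5.4, it enters the open set $\{N-2s+1<r_0^2/16\}$. The initial configurations form a compact set, and solutions depend continuously on them. This gives a uniform $T_0$. ∎

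Put $\Lambda(w)=\|w\|_\infty+|x^*w|$. For $w\in\mathcal B$,
$$\|V(w)\|\le C\Lambda(w),\qquad |v^*w|=|v^*Mw|/\lambda\le C\Lambda(w).\tag{5.8}$$

**Lemma 5.6.** *Fix $C_1$. For every sufficiently small $\delta>0$ there are $\sigma_\delta,T_\delta>0$, depending only on $K,\rho,C_1,\delta$, with the following property. Suppose $\varepsilon,\eta\le\sigma_\delta$, and let $z,w\in\mathcal B$ and $|\omega|=1$ satisfy*
$$\Lambda(w)\le\sigma_\delta,\qquad\big|\|w\|^2-N_*\big|\le C_1\delta^2,\qquad\|z-w-\delta\omega v\|\le C_1\delta^2.\tag{5.9}$$
*Then $\operatorname{dist}(\Phi^t(z),x)\le r_0$ for some $t\le T_\delta/\eta$.*

*Proof.* Constants here may depend on $C_1$, but not on $\delta$ unless indicated. We may take $\omega=1$. Rescaling $w$ by $1+O(\delta^2)$, we may also assume $\|w+\delta v\|^2=N_*$. This changes (5.9) only by constant factors.

*Step 1: a reference solution.* Let $(p,N,s)$ solve (5.3) from $(\delta v,N_*,\delta x^\top v)$. This is a configuration by Lemma 5.2(b), and $s=x^\top p$ at all times. Put $u(t)=\delta e^{\lambda t}$.

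As long as $\|p\|\le2u\le2$, we have $\dot N=-2(2+d)N(N-N_*)+O(u^2)$. Hence $|N-N_*|\le Cu^2$, and so $\dot p=Mp+O(u^3)$. Duhamel's formula gives $\|p-uv\|\le Cu^3$. These bounds therefore hold up to the time $T_1$ at which $u$ equals a small constant $\delta_0$.

At time $T_1$ we have $s\ge s_0:=\mu\delta_0/4$. On $[0,T_1]$ we also have $\dot p_1\le Cx_1u+Cu^2p_1$, and $p_1(0)\le Cx_1$. So $p_1(T_1)\le C_0x_1$. By Lemma 5.5, $N-2s+1<r_0^2/16$ at some time $\hat t\le T_1+T_0$. The constants $\delta_0,s_0,C_0,T_0$ do not depend on $\delta$. Moreover,
$$e^{\lambda\hat t}\le C/\delta,\qquad\int_0^{\hat t}\big(|N-N_*|+\|p\|_\infty^2\big)\,\mathrm dt\le C.\tag{5.10}$$

*Step 2: the flow in $\mathbb F^n$.* Let $z'(t)$ solve $\dot z'=-g(z')$ from $w+\delta v$. Since $\|w\|_4\le C\sqrt{\sigma_\delta}$, the triple $(z',\|z'\|^2,x^*z')$ starts within $C\sqrt{\sigma_\delta}$ of the reference solution in $\ell^4\times\mathbb R\times\mathbb F$. Take $\sigma_\delta$ small in terms of $\delta$. By Gronwall's inequality, $\|z'(\hat t)-x\|\le r_0/2$, and (5.10) holds with $\|z'\|^2$ and $z'$ in place of $N$ and $p$.

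Let $z''(t)$ solve the same equation from $z$, and put $D=\|z''-z'\|$. By (5.1),
$$\dot D\le\Big(\lambda+C\big|\|z'\|^2-N_*\big|+C\|z'\|_\infty^2+CD\Big)D,\qquad D(0)\le C\delta^2 .$$
Since $\hat t\le C\log(1/\delta)$, we get from (5.10) that $D\le C\delta$ for as long as $D\le\sqrt\delta$. For small $\delta$ this holds on all of $[0,\hat t]$, and $D(\hat t)\le r_0/4$.

*Step 3: discretization.* The iterates $\Phi^t(z)$ are Euler steps for $z''$, each with an extra error $O(\eta\varepsilon)$. So at $t=\lfloor\hat t/\eta\rfloor$ we have $\|\Phi^t(z)-z''(\hat t)\|\le C_\delta(\varepsilon+\eta)\le r_0/4$, once $\sigma_\delta$ is small. ∎

### 5.3. Escape from the saddle region

**Lemma 5.7.** *There are $\alpha\in(0,1/48]$ and $C_1$, depending only on $K$ and $\rho$, with the following property. Let $\delta$ be sufficiently small, $\varepsilon\le\delta^2$, $\eta\le\delta$ and $n\ge n_0(K,\rho,\delta)$. Put $\sigma=2n^{-1/2+\alpha}$. With probability at least $1-C\eta^{-1}n^{-\alpha}$, there is $t_*\le C\eta^{-1}\log n$ such that $z=z_{t_*}$ satisfies (5.9) for some $w\in\mathcal B$ and $|\omega|=1$, with $\sigma$ in place of $\sigma_\delta$. Moreover,*
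$$\sum_{t<t_*}\eta\,\gamma(\|z_t\|^2)_-\le C(1+\varepsilon\log n).$$

*Proof.* All constants are independent of $\delta$. Choose $C_2\ge\max\{1,\lambda\}$, depending only on $K$, that bounds the Lipschitz constant of $h$ on $\mathcal B$. Set
$$\alpha=\frac{\mu}{48C_2},\qquad t_1=\Big\lceil\frac{\log n}{8C_2\eta}\Big\rceil,\qquad t_2=\Big\lceil\frac{2\log n}{\lambda\eta}\Big\rceil .$$

*Step 1: an auxiliary trajectory.* Delete $V$ from the iteration, and define
$$w_0=z_0,\qquad w_{t+1}=w_t-\eta\gamma_tw_t+\eta E(w_t),\qquad\gamma_t=\gamma(\|w_t\|^2).$$
The set $\Omega=\{2/3\le\|z_0\|^2\le3/2\}$ has probability at least $1-2e^{-cn}$. Put $r_t=\|w_t\|$ and $r_*=\sqrt{N_*}$. Then
$$r_{t+1}-r_*=\big(1-\eta(2+d)r_t(r_t+r_*)\big)(r_t-r_*)+O(\eta\varepsilon).$$
On $\Omega$ we have $0<\|w_0\|-r_*<1$, so induction gives
$$-C\varepsilon\le\gamma_t\le Ce^{-c\eta t}+C\varepsilon .\tag{5.11}$$

For two such trajectories, with the time index omitted,
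$$\operatorname{Re}(w-w')^*(\gamma w-\gamma'w')=\tfrac{\gamma+\gamma'}2\|w-w'\|^2+\tfrac{\gamma-\gamma'}2\big(\|w\|^2-\|w'\|^2\big)\ge-C\varepsilon\|w-w'\|^2.$$
So each step expands distances by at most $1+C\delta\eta$. For small $\delta$ and $t\le t_2$, the map $z_0\mapsto w_t$ is therefore $n^{\alpha/2}$-Lipschitz on $\Omega$. It is also odd.

For a unit vector $u$, extend $\operatorname{Re}u^*w_t$ to all of $\mathbb F^n$ with the same Lipschitz constant, and take the odd part. This function has mean zero and agrees with $\operatorname{Re}u^*w_t$ on $\Omega$. By Fact 6.3, its modulus exceeds $\sigma/4$ with probability at most $2e^{-cn^\alpha}$.

Apply this to $x$ and the coordinate vectors, and to their multiples by $\sqrt{-1}$ if $\mathbb F=\mathbb C$. We obtain a set $\Omega'\subset\Omega$ of probability at least $1-C/(\eta n)$ on which
$$\Lambda(w_t)\le\sigma\qquad(t\le t_2).$$

From now on $z_0\in\Omega'$. The difference $q_t=z_t-w_t$ satisfies $q_0=0$ and, by (5.8),
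$$q_{t+1}=\Phi(z_t)-\Phi(w_t)+\eta V(w_t),\qquad\|V(w_t)\|\le C\sigma .\tag{5.12}$$
In particular, $\|q_t\|\le C\sigma e^{C_2\eta t}\le Cn^{-1/3}$ for $t\le t_1$.

*Step 2: a cone inequality.* For a vector $q$, write $q^\parallel=|v^*q|$ and $q^\perp=\|q-vv^*q\|$. Let $z,z'\in\mathcal B$ lie within $\delta$ of $w_t$. Put $q=z-z'$ and $q_+=\Phi(z)-\Phi(z')$. Let $\tilde w$ be the projection of $w_t$ onto $v^\perp$. By (5.1) and (5.8),
$$q_+=q+\eta\big(Mq-\gamma_tq-2(2+d)\operatorname{Re}(\tilde w^*q)\tilde w\big)+O(\delta\eta\|q\|).$$
The operator in parentheses is self-adjoint. It equals $\lambda-\gamma_t$ on $\mathbb Fv$, and its spectrum on $v^\perp$ lies in $[-C,\lambda'-\gamma_t]$. Hence
$$\begin{aligned}q_+^\parallel&\ge(1+\eta(\lambda-\gamma_t))q^\parallel-C_3\delta\eta(q^\parallel+q^\perp),\\ q_+^\perp&\le(1+\eta(\lambda'-\gamma_t))q^\perp+C_3\delta\eta(q^\parallel+q^\perp).\end{aligned}\tag{5.13}$$
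Put $\vartheta=4C_3\delta/\mu\le1$ and $Q(q)=q^\perp-\vartheta q^\parallel$. Since $\lambda-\lambda'\ge\mu$, we get
$$Q(q_+)\le\big(1+\eta(\lambda'-\gamma_t+2C_3\delta)\big)Q(q).\tag{5.14}$$

Let $t_*$ be the first time at which $\|q_t\|>\delta$. Then $t_*>t_1$. By (5.11), (5.12) and (5.14), for small $\delta$ and $t\le\min\{t_*,t_2\}$,
$$Q(q_t)\le C\sigma\eta t\,e^{(\lambda'+C\delta)\eta t}\le n^{-1/2+2\alpha}e^{\lambda'\eta t}.\tag{5.15}$$

*Step 3: the leading component is not too small.* Let $z_0,z_0'\in\Omega'$ differ by a real multiple of $v$. By (5.8), $\|z_0-z_0'\|\le C\sigma$. So both trajectories stay within $Cn^{-1/3}\le\delta$ of $w_t$ up to time $t_1$.

Their difference starts with $Q\le0$, and (5.14) preserves this. Now (5.11) and (5.13) give
$$|v^*(z_{t_1}-z'_{t_1})|\ge c\,e^{(\lambda-C\delta)\eta t_1}\|z_0-z_0'\|\ge n^{-\alpha}e^{\lambda\eta t_1}\|z_0-z_0'\|.$$
Consider the set of $z_0\in\Omega'$ for which $|v^*z_{t_1}|\le n^{-1/2-2\alpha}e^{\lambda\eta t_1}$. It meets every real line parallel to $v$ in a set of diameter at most $2n^{-1/2-\alpha}$. The conditional density of $z_0$ on such a line is at most $C\sqrt n$. So the set has probability at most $Cn^{-\alpha}$, and we discard it.

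*Step 4: exit along $v$.* Since $e^{\mu\eta t_1}\ge n^{6\alpha}$ and $|v^*w_{t_1}|\le C\sigma$, the bound
$$q_t^\parallel\ge\tfrac12n^{-1/2+4\alpha}e^{\lambda'\eta t}\tag{5.16}$$
holds at $t=t_1$. Suppose it holds at a time $t$ with $t_1\le t\le\min\{t_*,t_2\}$. Then $\sigma\le\delta q_t^\parallel$, and (5.15) gives $q_t^\perp\le C\delta q_t^\parallel$. Also $\gamma_t\le C\delta^2$ by (5.11). If $t<t_*$, then (5.12) and (5.13) give
$$q_{t+1}^\parallel\ge e^{(\lambda-\mu/2)\eta}q_t^\parallel.\tag{5.17}$$
Since $\lambda-\mu/2\ge\max\{\lambda',\lambda/2\}$, the bound (5.16) propagates.

If $t_*>t_2$, we would get $q_{t_2}^\parallel\ge\frac12n^{-1/2-2\alpha}e^{\lambda\eta t_2/2}>\delta$, which is impossible. Hence $t_*\le t_2$.

At time $t_*$ we have $\delta<\|q_{t_*}\|\le\delta+C\delta^2$ and $q_{t_*}^\perp\le C\delta^2$. So $q_{t_*}=\delta\omega v+O(\delta^2)$ for some $|\omega|=1$. Together with (5.11), this gives (5.9) with $w=w_{t_*}$.

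Finally, $\gamma(\|z_t\|^2)_-\le C\varepsilon+C\|q_t\|$. The bound $\|q_t\|\le Cn^{-1/3}$ for $t\le t_1$ and the geometric growth (5.17) give $\sum_{t<t_*}\eta\|q_t\|\le C$. The last assertion follows. ∎

### 5.4. Proof of Theorem 3.1

Take $C_1$ from Lemma 5.7, and fix $\delta$ small enough for Lemmas 5.6 and 5.7. Choose $\varepsilon_0,\eta_0\le\min\{\delta^2,\sigma_\delta\}$ small enough for Lemma 5.3 and for the invariance of $\mathcal B$. By enlarging $C$, we may assume that $n\ge n_0$ and $2n^{-1/2+\alpha}\le\sigma_\delta$.

Lemmas 5.7 and 5.6 bring the iterates within $r_0$ of a phase multiple of $x$ in at most $C\eta^{-1}\log n$ steps. Lemma 5.3 then gives (a).

For (b), the steps before $t_*$ are covered by Lemma 5.7. The steps in Lemma 5.6 contribute at most $dT_\delta$, because $\gamma\ge-d$. Afterwards $\|z_t\|\ge9/10$, so $\gamma>0$. ∎

### 5.5. Proofs of Lemma 3.1 and Theorem 3.3

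*Proof of Lemma 3.1.* The covariance bound follows from Fact 6.1. Clearly $h_{L'}(x)=0$, and $h_{L'}$ commutes with phases. It remains to show $\|Dh_{L'}(z)-Dg(z)\|\le\varepsilon$ on $\mathcal B$.

Let $\Theta_L(t,u)$ be the derivative of $\varphi_L$ in $t$, a real-linear map on $\mathbb F$. Let $\Theta_\infty$ be its untruncated version. We have $\Theta_L(t,u)=L\,\Theta_1(t/\sqrt L,u/\sqrt L)$, and $\Theta_1$ is smooth with compact support. So $\Theta_L$ is $C\sqrt L$-Lipschitz in $(t,u)$ and $C$-Lipschitz in $L$. Also,
$$\|\Theta_L\|\le C\min\{L,|t|^2+|u|^2\},\qquad\|\Theta_L-\Theta_\infty\|\le C(|t|^2+|u|^2)^2/L .$$
By Lemma 5.1 and the last bound, $\|\mathbb EDh_{L'}(z)-Dg(z)\|\le C/L\le\varepsilon/4$.

Fix $z,x,L'$ and unit vectors $q,q'$. The quantity $\operatorname{Re}q'^*Dh_{L'}(z)q$ is an average of $m$ i.i.d. variables
$$X_j=d\operatorname{Re}\Big(\overline{a_j^*q'}\;\Theta_{L'}(a_j^*z,a_j^*x)[a_j^*q]\Big).$$
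Hölder's inequality gives $\mathbb E|X_j|^l\le C\,l!\,(CL)^{l-2}$ for $l\ge2$. By Fact 6.2 and $L\ge1/\varepsilon$, the average deviates from its mean by more than $\varepsilon/8$ with probability at most $2e^{-cm\varepsilon/L}$.

Put $\beta=c'\varepsilon/(L\log(L/\varepsilon))$ with $c'$ small. Take a $c\beta^2$-net of the triples $(z,x,L')$, and $1/4$-nets for $q$ and $q'$. Their product has at most $\exp(Cn\log(L/\varepsilon))$ points. So with probability at least $1-2e^{-n}$, we have $\|Dh_{L'}(z)-Dg(z)\|\le\varepsilon/2$ at every triple of the net.

We may assume $\beta m\ge n$. By Fact 6.1 and a union bound, with probability at least $1-2e^{-n}$ every submatrix $A_S$ with at most $\beta m$ rows satisfies
$$\|A_S\|^2\le C\beta m\log(e/\beta).$$

Now compare an arbitrary triple with its nearest net point. The two values of $\Theta$ for row $j$ differ in norm by $CLc_j$, where $c_j\in[0,1]$. The Lipschitz bounds and $\|A\|\le2\sqrt m$ give $\frac1m\sum_jc_j\le\beta^2$. Hence $S=\{j:c_j>\beta\}$ has at most $\beta m$ elements. The two derivatives therefore differ in norm by at most
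$$\frac{CL}m\big(\beta\|A\|^2+\|A_S\|^2\big)\le CL\beta\log(e/\beta)\le\varepsilon/4 .$$
The change in $Dg$ is $O(\beta^2)\le\varepsilon/4$. ∎

*Proof of Theorem 3.3.* Apply Lemma 3.1 with $\varepsilon=\min\{\varepsilon_0,1/4\}$ and $L=R$. On its event, $\bar y\in[3/4,5/4]$ and $h_{R\bar y}$ satisfies LGA($\varepsilon$), for every unit vector $x$. Condition on $A$ and apply Theorem 3.1 with $\varrho=\bar y$ and step $\eta'\in[\eta/3,2\eta]$. We may take $\eta_1=\eta_0/2$. ∎

### 5.6. Proof of Theorem 3.2

Constants may now depend on $\eta$. We may assume that $n$ is large. Put
$$\ell=\log m,\qquad\varepsilon=1/\ell,\qquad L=C_4\ell^4,$$
where $C_4$ is chosen below. The assumption on $m$ allows us to apply Lemma 3.1.

Let $z_t$ denote the *truncated* iteration $z_{t+1}=z_t-\eta'h_L(z_t)$, started at $z_0=\sqrt{\bar y}\,\zeta$. We will show that $y_j\le L$ and $|a_j^*z_t|^2\le L$ for all $j$ and $t$. The iteration then coincides with plain WF, and Theorem 3.1 gives (3.1).

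With probability at least $1-Cn^{-c}$, the conclusions of Lemma 3.1 and Theorem 3.1 hold, and
$$\|\zeta\|\le2,\qquad y_j\le C\ell,\qquad\|a_j\|^2\le Cn\ell\qquad(j\le m).$$
Call this the good event. On it, $\operatorname{dist}(z_t,x)\le1/m$ for $t\ge T':=\lceil C\ell\rceil$. So $|a_j^*z_t|^2\le C\ell$ for these $t$, and it remains to treat $t\le T'$.

*Step 1: controls.* Write the iteration as
$$z_{t+1}=b_tz_t+\eta'E(z_t)+\eta'f_t,\qquad b_t=1-\eta'\gamma(\|z_t\|^2),\qquad f_t=V(z_t).$$
By Theorem 3.1(b), $\prod_t\max\{b_t,1\}\le C_5$. Since $V(z)=2(x^*z)x+\kappa(|x|^2-|z|^2)\circ z$, each $f_t$ lies in
$$\mathcal F=\{\beta x+u:\ |\beta|\le2B,\ \|u\|_1\le\bar\kappa B(1+B^2)\}.$$
This set has bounded diameter and Gaussian width at most $C\sqrt\ell$.

Let $\mathcal C$ be the deterministic set of all tuples $\theta=(b_{-1},(b_t,\eta_t,f_t)_{t<T'})$ with
$$b_{-1},b_t\in[0,2],\qquad\prod_{0\le t<T'}\max\{b_t,1\}\le C_5,\qquad\eta_t\in[0,2\eta],\qquad f_t\in\mathcal F .$$
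It has Gaussian width at most $C\ell^{3/2}$ and diameter at most $C\ell^{1/2}$. On the good event, the actual coefficients, with $b_{-1}=\sqrt{\bar y}$ and $\eta_t=\eta'$, form an element $\theta^\star\in\mathcal C$.

*Step 2: leaving out one row.* The field
$$E^{(j)}(z)=E(z)+\frac dm\varphi_L(a_j^*z,a_j^*x)a_j$$
does not depend on $a_j$. Let $\mathcal E_j$ be the event that $E^{(j)}$ is $2\varepsilon$-Lipschitz on $\mathcal B$ and $\|\zeta\|\le2$. This event is independent of $a_j$. It contains the good event, since there $CL\|a_j\|^2/m\le\varepsilon$.

Let $P$ be the projection onto $\mathcal B$. For $\theta\in\mathcal C$, define
$$u_0(\theta)=P(b_{-1}\zeta),\qquad u_{t+1}(\theta)=P\big(b_tu_t+\eta_tE^{(j)}(u_t)+\eta_tf_t\big).$$
On $\mathcal E_j$, step $t$ is $(b_t+2\varepsilon\eta_t)$-Lipschitz. Any product of these factors is at most $C_5e^{4\varepsilon\eta T'}\le C$. By Cauchy–Schwarz,
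$$\|u_t(\theta)-u_t(\theta')\|\le C\sqrt\ell\,\|\theta-\theta'\|\qquad(t\le T').$$

Condition on $\zeta$ and on all rows except $a_j$, within $\mathcal E_j$. The process $\theta\mapsto a_j^*u_t(\theta)$ then has sub-Gaussian increments with constant $C\sqrt\ell$. Fact 6.4, with the tail bound at one fixed $\theta$, shows that
$$\sup_{\theta\in\mathcal C}|a_j^*u_t(\theta)|\le C_6\ell^2\tag{5.18}$$
with probability at least $1-Cm^{-3}$. We take a union bound over $j\le m$ and $t\le T'$. The constant $C_6$ does not depend on $C_4$.

*Step 3: comparison.* The sequences $z_t$ and $u_t(\theta^\star)$ start at the same point. They obey the same recursion, except that $E$ is replaced by $E^{(j)}$. Since $|\varphi_L|\le CL^{3/2}$,
$$\|z_t-u_t(\theta^\star)\|\le CT'L^{3/2}\|a_j\|/m\qquad(t\le T').$$
The bound (5.18) is uniform in $\theta$, so it applies to the random control $\theta^\star$. Therefore
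$$|a_j^*z_t|\le C_6\ell^2+\frac{Cn\ell^2L}{m}\sqrt L .$$
Choose $C_4\ge4C_6^2$, large enough also to cover the bounds $C\ell$ above. Then choose the constant in $m\ge Cn\ell^6$ so that the last term is at most $\sqrt L/2$. We obtain $|a_j^*z_t|^2\le L$, as required. ∎

## 6. Appendix

We collect the standard probabilistic facts used above. Their constants are absolute unless indicated. The complex versions follow by separating real and imaginary parts, or by the same net arguments.

**Fact 6.1.** [17, Proposition 2.6.1, Theorems 4.4.5 and 4.6.1] Let $A$ be as in Definition 1.1. Then $\|a_j^*q\|_{\psi_2}\le CK\|q\|$ for every $q$. For a fixed set $S$ of rows, $\|A_S\|\le CK(\sqrt{|S|}+\sqrt n+u)$ with probability at least $1-2e^{-u^2}$. If $0<\varepsilon<1$ and $m\ge C_K\varepsilon^{-2}n$, then $\|A^*A/m-I\|\le\varepsilon$ with probability at least $1-2e^{-n}$.

**Fact 6.2.** [1, Theorem 2.10] Let $X_j$ be i.i.d. real variables with $\mathbb E|X_j|^l\le l!\,b_1b_2^{l-2}$ for all integers $l\ge2$. Then
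$$\mathbb P\Big(\Big|\frac1m\sum_{j=1}^mX_j-\mathbb EX_1\Big|>u\Big)\le2\exp\big(-cm\min\{u^2/b_1,\,u/b_2\}\big).$$

**Fact 6.3.** [1, Theorem 5.6] If $\phi$ is a real $b$-Lipschitz function, then $\mathbb P(|\phi(\zeta)-\mathbb E\phi(\zeta)|>u)\le2e^{-cnu^2/b^2}$.

**Fact 6.4.** [17, Theorems 8.5.5 and 8.6.1; see also 6] Let $(X_\theta)$ be a continuous process on a compact subset $\mathcal C$ of a Euclidean space, with $\|X_\theta-X_{\theta'}\|_{\psi_2}\le b\|\theta-\theta'\|$. With probability at least $1-2e^{-u^2}$,
$$\sup_{\theta,\theta'}|X_\theta-X_{\theta'}|\le Cb\big(\mathrm w(\mathcal C)+u\operatorname{diam}\mathcal C\big).$$
Here $\mathrm w(\mathcal C)=\mathbb E\sup_{\theta\in\mathcal C}\langle G,\theta\rangle$ is the Gaussian width, with $G$ a standard Gaussian vector.
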